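# RATE-OPTIMAL PENALTY FUNCTION METHOD FOR PARTIALLY LINEAR MODEL SELECTION WITH PREDICTABLE REGRESSORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dong, Gao and Tong (2007) established consistency of a penalty function method for choosing both kinds of regressors in a partially linear model, for a stationary mixing series with a fixed number of candidates. We determine how strong the relevant regressors must be when the regressors are merely predictable and the numbers $p$ and $q$ of parametric and nonparametric candidates are arbitrary. The errors are martingale differences with a known bound on the conditional variance, and the nonparametric component lies in a known Hölder ball of smoothness $s$. The regressors are trimmed to a box, and the parametric regressors and their coefficients may be polynomially large in the sample size $T$. With at most $k\ge1$ parametric and $d\ge1$ nonparametric regressors in the true model, a robust penalty function method recovers both subsets with high probability once the signal exceeds a multiple of $r_T=T^{d/(2s+d)}+k\log(pT)+d\log q$. For fixed $d$, $p\ge2$ and $r_T\le T$, no method succeeds uniformly at a small multiple of $r_T$. The first term is necessary even for stationary mixing series with Gaussian errors. For sub-Gaussian errors we also give a least squares version of the method.

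*Key words and phrases:* Feedback, martingale difference, minimax rate, model selection, nonstationary time series, partially linear model.

## 1. Introduction

Subset selection for nonlinear time series has largely been built on cross-validation (Cheng and Tong (1992), Yao and Tong (1994) and Gao and Tong (2004)). Dong, Gao and Tong (2007) combined leave-one-out smoothing with the penalty function method of Zheng and Loh (1995, 1997) for the model

$$Y_t=U_t^\tau\beta+\phi(X_t)+e_t,\qquad t=1,\ldots,T,\tag{1.1}$$

where $U_t\in R^p$ and $X_t\in R^q$. Their Theorem 2.1 states that both subsets are selected consistently and that the selected bandwidth is asymptotically optimal. It assumes fixed $p$ and $q$, stationarity, geometric mixing, smooth design densities, constant conditional variance and moments of all orders. It does not say how weak a detectable regressor can be.

Later work relaxes some of these restrictions in related settings. Yang, Fang, Wang and Shao (2017) select variables in partially linear models with a non-additive component by learning gradients. Comminges and Dalalyan (2012) give tight conditions for high-dimensional nonparametric selection, with minimax separation rates in Gaussian white noise. For linear models, nonstationary regressors were already treated by Pötscher (1989) and Wei (1992), and Huang, Ing and Tsay (2025) allow unit roots and many predictors. Mendes (2026) selects among a growing number of nested parametric nonlinear models, with martingale difference errors having exponential moments and a signal of order $T$. The closest lower bounds concern estimation. Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021) show that, under adaptive sampling, the standardized squared error for one coefficient among $k$ can be of order $k\log T$; see also Lin, Ying, Ghosh, Khamaru and Zhang (2023). To our knowledge, the signal needed for selection in the time series model (1.1) has not been determined.

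We determine it up to constants. The signal is a truncated sum of squared differences between the true regression function and the nearest competing incorrect model. Suppose that the errors are martingale differences with a known variance bound, and that $\phi$ lies in a known Hölder ball of smoothness $s$. Trim $X_t$ to a cube, trim $U_t$ at a power of $T$, and let the same power bound the coefficients. If the true subsets have at most $k\ge1$ and $d\ge1$ elements, with $d$ fixed and $p\ge2$, the critical signal has order

$$T^{d/(2s+d)}+k\log(pT)+d\log q\tag{1.2}$$

whenever this is at most $T$. The upper bound holds for each finite sample and does not use $k$ or $d$. It needs no stationarity, mixing, densities, homoscedasticity or error moments beyond the second. The lower bound matches all three terms with no logarithmic gap. Its first term is the rate for *estimating* $\phi$, which is larger than the testing rate that governs selection in white noise.

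The upper bounds adapt known devices: truncated influence functions (Catoni (2012)), min-max comparison of pairs of fits (Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017)), code-length penalties (Barron and Cover (1991)), and a choice of the simplest acceptable model in the manner of Lepski (1990). The main step in the lower bound is to offer the Bayes forecast of $Y_t$ as a candidate regressor. A mixture of models that exclude this regressor is then itself a model that includes it.

Section 2 defines the method and states the theorems. Section 3 verifies the signal condition in a stationary and a nonstationary example. All proofs are in the appendix.

## 2. Robust Penalty Function Method

A model is a pair $M=(A,D)$ with $A\subseteq\{1,\ldots,p\}$ and $D\subseteq\{1,\ldots,q\}$; either set may be empty. Inclusion of models is componentwise, and $U_{tA}$ and $X_{tD}$ are the corresponding subvectors. Let $T\ge3$, $s>0$, $L\ge1$ and $B\ge\max(T,L)$. The numbers $p,q,L,B$ may depend on $T$.

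Let $\underline s$ be the largest integer less than $s$. The class $\mathcal H_j$ consists of the functions on $[0,1]^j$ whose partial derivatives of orders $0,\ldots,\underline s$ are bounded by $L$, those of order $\underline s$ being Hölder continuous with exponent $s-\underline s$ and constant $L$. Put $\mathcal H_0=[-L,L]$.

**Assumption 2.1.** For some filtration $\{\mathcal F_t\}$, $(U_t,X_t)$ is $\mathcal F_{t-1}$-measurable, $e_t$ is $\mathcal F_t$-measurable, $E[e_t|\mathcal F_{t-1}]=0$ and $E[e_t^2|\mathcal F_{t-1}]\le1$.

**Assumption 2.2.** For some $M_*=(A_*,D_*)$, we have $Y_t=m_t+e_t$ with $m_t=U_{tA_*}^\tau\beta_{A_*}+\phi(X_{tD_*})$. Here $|\beta_j|\le B$ for all $j$, and the restriction of $\phi$ to the unit cube lies in $\mathcal H_{|D_*|}$.

Any other known variance bound is reduced to one by rescaling $Y_t$. For $k,d\ge1$, let $\mathcal P(k,d)$ be the class of laws satisfying both assumptions with $|A_*|\le k$ and $|D_*|\le d$. Put

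$$\nu_j=(TL^2)^{j/(2s+j)},\qquad r_T=\nu_d+k\log(pB)+d\log q.\tag{2.1}$$

For fixed $L$ and polynomial $B$, $r_T$ has the order (1.2).

We use only the times in $I=\{t\le T:X_t\in[0,1]^q,\ \|U_t\|_\infty\le B\}$. For two sequences $f$ and $g$, define

$$\rho(f,g)=\sum_{t\in I}\min\{(f_t-g_t)^2,1\}.$$

Note that $\rho^{1/2}$ satisfies the triangle inequality. Let $\mathcal C(M)$ consist of the sequences $f_t=U_{tA}^\tau b+g(X_{tD})$ with $b\in[-B,B]^{|A|}$ and $g\in\mathcal H_{|D|}$.

Let $\mathcal B$ be the set of multiples of $(2pBT)^{-1}$ in $[-B,B]$. Let $\mathcal N_j\subset\mathcal H_j$ be a smallest net of radius $\frac12(\nu_j/T)^{1/2}$ in the supremum norm. Restricting $b$ to $\mathcal B^{|A|}$ and $g$ to $\mathcal N_{|D|}$ gives a finite family $\mathcal G(M)\subset\mathcal C(M)$. The penalty function is

$$\Lambda(M)=|A|\log(p|\mathcal B|)+|D|\log q+\log B+\sum_{j=0}^{|D|}(\nu_j+\log|\mathcal N_j|).\tag{2.2}$$

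It is strictly increasing with respect to inclusion. We write $\Lambda_*=\Lambda(M_*)$.

Let $\psi(x)=\max\{-1,\min(x,1)\}$ and $\lambda=1/40$. Two fits are compared through

$$Z(f,g)=\sum_{t\in I}\Big[\psi\{\lambda w_t(Y_t-f_t)\}-\frac{\lambda}{2}w_t^2\Big],\qquad w_t=\psi(g_t-f_t).\tag{2.3}$$

If $\psi$ were the identity, this would be $\lambda/2$ times the reduction in the residual sum of squares on passing from $f$ to $g$. The lack of fit of $M$ is

$$\Gamma(M)=\min_{f\in\mathcal G(M)}\ \max_{M'}\ \max_{g\in\mathcal G(M')}\{Z(f,g)-\Lambda(M')\},\tag{2.4}$$

and the selected model is

$$\hat M=(\hat A,\hat D)=\arg\min\{\Lambda(M):\Gamma(M)\le2\Lambda(M)\}.\tag{2.5}$$

Ties are broken in a fixed order, and the full model is taken if no model qualifies.

Call $M$ a *rival* if $M\not\supseteq M_*$ and $\Lambda(M)\le\Lambda_*$. The *signal* is the random variable

$$\Delta=\min_{M\text{ a rival}}\ \inf_{f\in\mathcal C(M)}\rho(m,f).\tag{2.6}$$

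We also use a more demanding measure. Let $\Delta^\circ$ be the infimum of $\rho(m,f)$ over all $f_t=U_{tA}^\tau b+g(X_{tD})$ with $(A,D)\not\supseteq M_*$, where $b$ is any vector and $g$ is any function. Empty infima are infinite, and $\Delta^\circ\le\Delta$. The upper bound is proved for $\Delta$ and the lower bound for $\Delta^\circ$, so both apply to every notion of signal between the two.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2,*

$$P(\hat M\ne M_*,\ \Delta>2025\Lambda_*)\le2e^{-\Lambda_*}\le2/T.$$

*In particular, for a constant $C$ depending only on $(s,d)$,*

$$\sup_{P\in\mathcal P(k,d)}P(\hat M\ne M_*,\ \Delta\ge Cr_T)\le2/T.$$

**Theorem 2.2.** *There are $c>0$ and $T_0$, depending only on $(s,d)$, such that the following hold for $T\ge T_0$, $p\ge2$, $1\le k\le p$, $1\le d\le q$ and every selection rule $\tilde M=(\tilde A,\tilde D)$. Put $R=\min(r_T,T)$ and $R_0=\min(\nu_d,T)$.*

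(i) *For some $P\in\mathcal P(k,d)$,*

$$P(\tilde M\ne M_*,\ \Delta^\circ\ge cR)\ge\tfrac12-e^{-cR}.$$

(ii) *The same inequality, with $R_0$ in place of $R$, holds for some $P\in\mathcal P(k,d)$ under which $(Y_t,U_t,X_t)$ is strictly stationary and geometrically $\alpha$-mixing, and $e_t$ is $N(0,1)$ and independent of $\mathcal F_{t-1}$. The mixing constants may depend on $T$.*

(iii) *Suppose that $\tilde M$ has error probability at most $\alpha$ under every law in $\mathcal P(k,d)$ with $\Delta^\circ\ge cT$ almost surely. Then there is $P\in\mathcal P(k,d)$, with $A_*=\{1\}$ and with $\phi$ a quadratic polynomial depending only on $(s,d)$, such that*

$$P(1\notin\tilde A,\ \Delta^\circ\ge cR_0)\ge1-\alpha-e^{-cR_0}.$$

**Remark 2.1.** (i) The method is consistent along any sequence of laws in $\mathcal P(k,d)$ with $P(\Delta\ge Cr_T)\to1$. When $r_T\le T$, Theorem 2.2 shows that only the constant in this condition can be improved.

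(ii) For smoothness one and fixed $q$, the white noise threshold of Comminges and Dalalyan (2012) is $T^{d/(4+d)}$ on our scale, whereas ours is $T^{d/(2+d)}$. Special designs can thus allow smaller signals, but their rates do not extend to series with unrestricted feedback.

(iii) Theorem 2.2(iii) shows that the threshold cannot adapt to $s$. A rule that is reliable for strong signals over the Hölder ball misses some linear regressor with signal of order $R_0$, even though the true $\phi$ is a polynomial.

Rule (2.5) searches over large nets. With light-tailed errors, one ridge regression for each model is enough. Put $J_0=0$ and $J_j=\lceil(2s+j)^{-1}\log_2(TL^2)\rceil$ for $j\ge1$. Let the vector $z_t(M)$ consist of $BU_{tA}$ and the variables

$$L2^{-ls}\{2^l(X_{tD}-x_Q)\}^{a}\,1\{X_{tD}\in Q\}.$$

Here $0\le l\le J_{|D|}$, $Q$ runs over the cubes of side $2^{-l}$ that partition $[0,1]^{|D|}$, $x_Q$ is the centre of $Q$, and $a$ is a multi-index with $|a|\le\underline s$. For $D=\emptyset$ this list is the single constant $L$. Define

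$$RSS(M)=\min_\gamma\Big\{\sum_{t\in I}(Y_t-z_t(M)^\tau\gamma)^2+\|\gamma\|^2\Big\}.$$

Given constants $K_0\le K_1\le\cdots$, put $\Lambda'(M)=K_{|D|}\Lambda(M)$. Let $\hat M'$ minimize $\Lambda'(M)$ subject to

$$RSS(M)\le\min_{M'}\{RSS(M')+\Lambda'(M')\}+2\Lambda'(M).\tag{2.7}$$

Let $\Delta'$ be the infimum of $\sum_{t\in I}(m_t-z_t(M)^\tau\gamma)^2$ over all $\gamma$ and all $M\not\supseteq M_*$ with $\Lambda'(M)\le\Lambda'(M_*)$.

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold and that $E[e^{ue_t}|\mathcal F_{t-1}]\le e^{u^2/2}$ for all real $u$. There are constants $K_j$, depending only on $(s,j)$, such that*

$$P\{\hat M'\ne M_*,\ \Delta'>12\Lambda'(M_*)\}\le2e^{-\Lambda_*}.$$

We have $\Delta'\ge\Delta^\circ$, and all the laws constructed for Theorem 2.2 satisfy this tail condition. Hence (2.7) also attains the optimal order, for the signal $\Delta'$.

## 3. Some Examples

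The first example returns to the stationary setting and needs no knowledge of the variance or the Hölder radius.

**Example 3.1.** Let $p$, $q$ and the law of the series be fixed, with $(U_t,X_t)$ strictly stationary and geometrically $\alpha$-mixing. Suppose that Assumption 2.1 holds with some unknown variance bound, that $A_*$ is the support of $\beta$, and that $\phi=\phi(X_{tD_*})$ is Lipschitz on the unit cube. Assume that $X_t\in[0,1]^q$ has positive probability and that, conditionally on this event:

(a) no nontrivial linear combination of the entries of $U_t$ is almost surely a function of $X_t$;

(b) $\phi(X_{tD_*})$ is not almost surely a function of $X_{tD}$ for any $D\ne D_*$ with $|D|\le|D_*|$.

Apply (2.5) to $Y_t/\log T$, with $s=L=1$ and $B=T$. Then $P(\hat M=M_*)\to1$.

**Remark 3.1.** Conditions (a) and (b) are the analogues, on the trimming region, of Assumption 2.1 of Dong, Gao and Tong (2007). Any box can replace the unit cube after rescaling. Their formal definition of $D_*$ also requires $E[U_t^\tau\beta|X_t]$ to be a function of $X_{tD_*}$. Our target contains only the variables in the regression function; the two agree when $U_t$ and $X_t$ are independent, as in their examples.

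On $\{\hat M=M_*\}$, a bandwidth cross-validated in the selected model equals the one cross-validated in the true model. A bandwidth limit such as theirs therefore carries over wherever it holds for the true model. We prove nothing further about bandwidths.

**Example 3.2.** Let Assumptions 2.1 and 2.2 hold with $|A_*|\le k$ and $|D_*|\le d$. Let $(U_t,X_t)$ be adapted to a filtration $\{\mathcal E_t\}$, with independent coordinates given $\mathcal E_{t-1}$. Suppose that, given $\mathcal E_{t-1}$, $U_{tj}$ is uniform on $[G_{tj}-1,G_{tj}+1]$ with $|G_{tj}|\le B-1$, and $X_{tj}\in[0,1]$ has density at least $c_*>0$. The centres and densities may depend on the past in any way, which permits random walks, polynomial trends and feedback from $Y$. Put

$$a_*=\min\Big\{1,\ \min_{j\in A_*}\beta_j^2,\ \min_{j\in D_*}\int\Big(\phi-\int_0^1\phi\,dx_j\Big)^2dx\Big\},$$

where the outer integral is over the unit cube. There is a constant $C=C(s,d,L,c_*)$ such that $Ta_*\ge Cr_T$ implies $P(\hat M\ne M_*)\le3/T$. Thus, if $k,d,L,c_*,a_*$ are fixed and $B$ is polynomial in $T$, both $p$ and $q$ may be as large as $e^{cT}$ for a small $c>0$.

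## Appendix

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $s$ and the nonparametric dimension under consideration. Their values may change from line to line.

**Lemma A.1.** *We have $\sum_M|\mathcal G(M)|e^{-\Lambda(M)}\le1$. If $|A|\le k$ and $|D|\le d$, then $\Lambda(M)\le Cr_T$. Moreover, some $f^\circ\in\mathcal G(M_*)$ with nonrandom parameters satisfies $|f_t^\circ-m_t|\le\epsilon:=(\nu_{|D_*|}/T)^{1/2}$ for all $t\in I$.*

**Proof.** Since $\nu_0=1$, the sum is at most $(eB)^{-1}(1+1/p)^p(1+1/q)^q\le e/B\le1$.

For $j\ge1$, the class $\mathcal H_j$ has a $\delta$-net in the supremum norm of logarithmic size at most $C(L/\delta)^{j/s}$ (van der Vaart and Wellner (1996), Theorem 2.7.1). Since $TL^2/\nu_j=\nu_j^{2s/j}$, we get $\log|\mathcal N_j|\le C\nu_j$. Also $\log|\mathcal N_0|\le C\log B$ and $|\mathcal B|\le5pB^3$. This proves the second claim.

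Rounding $\beta$ to $\mathcal B$ changes $m_t$ by at most $1/(2T)\le\epsilon/2$. Replacing $\phi$ by a point of the net changes it by at most $\epsilon/2$. ∎

**Lemma A.2.** *If $\Lambda_*\le T$, then for all predictable sequences $f$ and $g$,*

$$E\,e^{Z(f^\circ,g)}\le e^{\Lambda_*/40},\qquad E\exp\Big\{-Z(f,f^\circ)+\frac{\rho(f,f^\circ)}{320}\Big\}\le e^{\Lambda_*/40}.\tag{A.1}$$

**Proof.** We have $e^{\psi(x)}\le1+x+x^2$ for all $x$. This is standard for $|x|\le1$; the right side exceeds $e$ for $x>1$ and exceeds one for $x<-1$. Hence, for $\mathcal F_{t-1}$-measurable $a$ and $v$,

$$\log E[e^{\psi\{a(v+e_t)\}}|\mathcal F_{t-1}]\le av+a^2(v^2+1).\tag{A.2}$$

Work on the $\mathcal F_{t-1}$-measurable event $\{t\in I\}$, and write $w=w_t$ and $u=m_t-f_t^\circ$. Then $|u|\le\epsilon\le1$ and $|wu|\le\epsilon^2+w^2/4$. By (A.2), the logarithm of the conditional exponential moment of the $t$th term of $Z(f^\circ,g)$ is at most

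$$\lambda(wu+2\lambda w^2-w^2/2)\le\lambda\epsilon^2.$$

For $Z(f,f^\circ)$ we have $w(f_t^\circ-f_t)\ge w^2$, so $w(Y_t-f_t)\ge w(w+u+e_t)$. The function $\psi$ is odd and nondecreasing. Applying (A.2) with $a=-\lambda w$ and $v=w+u$, the corresponding bound for the $t$th term of $-Z(f,f^\circ)$ is

$$\lambda(-w^2-wu+5\lambda w^2+w^2/2)\le\lambda(\epsilon^2-w^2/8).$$

Now condition successively, using $T\epsilon^2\le\Lambda_*$ and, in the second case, $\sum_{t\in I}w_t^2=\rho(f,f^\circ)$. ∎

**Proof of Theorem 2.1.** The proof of Lemma A.2 used $\Lambda_*\le T$ only to obtain $\epsilon\le1$. If $\epsilon>1$, then $D_*\neq\emptyset$, the empty model is a rival, and $\Delta\le T<\Lambda_*$, so there is nothing to prove. We may therefore assume $\epsilon\le1$ and use (A.1).

Take $f=f^\circ$ in (2.4). Markov's inequality and Lemma A.1 give

$$P\{\Gamma(M_*)>2\Lambda_*\}\le\sum_{M'}|\mathcal G(M')|e^{-\Lambda(M')-2\Lambda_*+\Lambda_*/40}\le e^{-\Lambda_*}.$$

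Let $\mathcal R$ be the union of the families $\mathcal G(M)$ over all rivals. By Lemma A.1, $|\mathcal R|\le e^{\Lambda_*}$. By (A.1), with probability at least $1-e^{-\Lambda_*}$,

$$\rho(f,f^\circ)/320\le Z(f,f^\circ)+3\Lambda_*\quad\text{for all }f\in\mathcal R.\tag{A.3}$$

Suppose that $\Gamma(M_*)\le2\Lambda_*$, that (A.3) holds, and that $\hat M\ne M_*$. Then $\Lambda(\hat M)\le\Lambda_*$, so $\hat M$ is a rival by strict monotonicity of $\Lambda$. Since $\Gamma(\hat M)\le2\Lambda_*$, some $f\in\mathcal G(\hat M)$ has $Z(f,f^\circ)\le3\Lambda_*$. By (A.3), $\rho(f,f^\circ)\le1920\Lambda_*$. Also $\rho(f^\circ,m)\le\Lambda_*$ and $(\sqrt{1920}+1)^2<2025$. Therefore

$$P\Big\{\hat M\ne M_*,\ \min_{f\in\mathcal R}\rho(m,f)>2025\Lambda_*\Big\}\le2e^{-\Lambda_*}.\tag{A.4}$$

The minimum is at least $\Delta$, and $\log T\le\Lambda_*\le Cr_T$. Both assertions follow. ∎

The lower bounds repeatedly use the elementary inequality

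$$\min(x^2,1)+\min(y^2,1)\ge u^2/2\quad\text{if }|x-y|\ge u\text{ and }0\le u\le1.\tag{A.5}$$

They also use the following construction, in which $U_{t1}$ is a Bayes forecast. Let $n,N\ge1$ satisfy $3nN\le T$, and put $\theta=1/(4\sqrt n)$. Suppose that each $\xi\in\{0,1\}^N$ indexes a regression function $m^\xi$ that does not involve $U_{t1}$. Suppose also that there are $N$ fixed values of the other regressors, called points, such that at the $i$th point

$$m^\xi=a_i(\xi_1,\ldots,\xi_{i-1})+\theta\xi_i+\theta\sum_{l>i}c_{il}\xi_l,\qquad0\le c_{il}\le4^{i-l}/n.\tag{A.6}$$

Draw $\xi$ uniformly and generate the data in three stages.

1. For $i=1,\ldots,N$, visit the $i$th point $n$ times in a row; call this run $i$. Given $\xi$, the responses are independent, take the values $a_i\pm1$, and have mean $m^\xi$.
2. Repeat these $nN$ visits in the same order.
3. Spend the remaining times, at least $T/3$ of them, at points that may depend on $\xi$.

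In stages 2 and 3, $Y_t=m_t^\xi\pm1$ with independent fair signs. Let $\mathcal F_t$ be generated by $Y_1,\ldots,Y_t$ and the bits $\xi_i$ with $in\le t$. For a fixed function $\phi_0$, set

$$\bar m_t=E[m_t^\xi|\mathcal F_{t-1}],\qquad U_{t1}=\bar m_t-\phi_0(X_t).$$

Write $P_\xi$ for the law given $\xi$, and $\bar P=2^{-N}\sum_\xi P_\xi$. Under $P_\xi$ the regression function is $m^\xi$. Under $\bar P$ it is $\bar m_t=U_{t1}+\phi_0(X_t)$. In both cases, given $\mathcal F_{t-1}$, the error has mean zero and takes two values at distance two. Thus Assumption 2.1 holds, and so does the tail condition of Theorem 2.3 by Hoeffding's lemma.

**Lemma A.3.** *There is an event $\Omega_0$ with $\bar P(\Omega_0)\ge1-e^{-N/32}$ on which the following holds. Let $f_t$ be $b_1U_{t1}$ plus any function of the other regressors. If $b_1=0$, then $\rho(\bar m,f)\ge cN$. If $|b_1|\ge1/2$, then $\rho(m^\xi,f)\ge cN$.*

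**Proof.** In run $i$, $m^\xi-a_i$ lies in $[0,\theta/3]$ if $\xi_i=0$, and in $[\theta,4\theta/3]$ if $\xi_i=1$. Both response probabilities therefore lie in $[1/3,2/3]$. Put $\hat\xi_i=1$ if $\bar m_t-a_i\ge2\theta/3$ at no fewer than half the times in run $i$, and $\hat\xi_i=0$ otherwise. If $\hat\xi_i\ne\xi_i$, then $|\bar m_t-m_t^\xi|\ge\theta/3$ at no fewer than $n/2$ of these times.

Condition on $\mathcal F_{(i-1)n}$ and on $(\xi_l)_{l>i}$. Changing $\xi_i$ changes the log-likelihood of the earlier responses by at most

$$\tfrac32n\theta\sum_{i'<i}c_{i'i}\le\theta/2\le1/8.$$

So each value of $\xi_i$ has conditional probability at least $1/3$. The Kullback–Leibler divergence between the two possible laws of run $i$ is at most $n(\theta/2)^2/(2/9)=9/128$. By Pinsker's inequality, their total variation distance is at most $3/16$. Under this conditioning $\hat\xi_i$ is a function of the responses in run $i$, so

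$$\bar P(\hat\xi_i\ne\xi_i|\mathcal F_{(i-1)n})\ge\tfrac13(1-\tfrac3{16})>\tfrac14.$$

The event $\{\hat\xi_i\ne\xi_i\}$ belongs to $\mathcal F_{in}$. Let $\Omega_0$ be the event that at least $N/8$ of these events occur. The Azuma–Hoeffding inequality gives $\bar P(\Omega_0)\ge1-e^{-N/32}$.

Pair each time $t$ of stage 1 with $t+nN$. The two times share the value of $m^\xi$ and of every regressor except the first. Since $\xi$ is known in stage 2, $U_{t+nN,1}-U_{t1}=m_t^\xi-\bar m_t$. On $\Omega_0$, in either case of the lemma, the two residuals thus differ by at least $\theta/6$ in at least $nN/16$ pairs. By (A.5), the distance is at least $(nN/16)(\theta^2/72)=N/18432$. ∎

**Proof of Theorem 2.2(i) and (iii).** We apply the construction once for each term of $r_T$. In each case we check that $P_\xi$ and $\bar P$ belong to $\mathcal P(k,d)$, that no observation is trimmed, and that $\Delta^\circ\ge cN$ on $\Omega_0$ under each law. Regressors not mentioned are zero, and $\iota_j$ is the $j$th unit vector.

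*The term $\nu_d$.* Let $\phi_0(x)=c_0\sum_{j\le d}x_j^2$, where $c_0=c_0(s,d)\le1$ is so small that $2\phi_0\in\mathcal H_d$ for $L=1$. Take $N=\lfloor c_1R_0\rfloor$, with $c_1\le1/3$ small, and $n=\lfloor T/(3N)\rfloor$. Then $\theta^2\le N/T$.

Divide $[0,1]^d$ into $\lceil N^{1/d}\rceil^d$ equal cubes and choose $N$ of them, with centres $x_i$. Let $\chi_i$ be rescaled copies of one smooth bump, supported in the interiors of these cubes, with $\chi_i(x_i)=1$. Put

$$\phi^\xi=\phi_0+\theta\sum_{i=1}^N\xi_i\chi_i.\tag{A.7}$$

The Hölder radius of the second term is at most $C\theta N^{s/d}\le C(N^{(2s+d)/d}/T)^{1/2}\le L/2$ when $c_1$ is small. Hence $\phi^\xi\in\mathcal H_d$, and (A.6) holds for $m^\xi=\phi^\xi$ at the points $x_i$, with $c_{il}=0$. Also $|U_{t1}|\le\theta$.

In stage 3, let $X_t$ cycle through $0,\iota_1,\ldots,\iota_d$. There $U_{t1}=0$ and the regression function is $\phi_0$. A fit that omits $X_{tj}$, $j\le d$, has equal values at $0$ and $\iota_j$, so its distance is at least $cT$ by (A.5). Thus $\Delta^\circ\ge cT$ under every $P_\xi$. Under $\bar P$ the true model is $(\{1\},\{1,\ldots,d\})$, and Lemma A.3 covers the omission of $U_{t1}$.

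Under the hypothesis of (iii), $P_\xi(1\notin\tilde A)\ge1-\alpha$ for all $\xi$. Hence $\bar P(1\notin\tilde A)\ge1-\alpha$. Intersecting with $\Omega_0$ proves (iii).

In the remaining cases, $n=1$, $\theta=1/4$ and $\phi_0=0$. The true model under $\bar P$ is $(\{1\},\emptyset)$, and Lemma A.3 bounds its signal. Under $P_\xi$, the lemma leaves only fits with $|b_1|<1/2$ to be checked. For these we use stage 3, where $U_{t1}=m_t^\xi$.

*The term $d\log q$, for $q\ge2$.* Take $N=\min(\lfloor\log_2q\rfloor,\lfloor T/3\rfloor)$. Label $2^N$ of the nonparametric regressors by the binary strings of length $N$. Let $m_t^\xi=X_{tj}/4$, where $j$ has label $\xi$. At the $i$th point, each labelled regressor equals the $i$th bit of its label, so (A.6) holds.

In stage 3, alternate $X_t=0$ and $X_t=\iota_j$. For a fit omitting $X_{tj}$, the residuals at these two points differ by $|1-b_1|/4\ge1/8$. Its distance is at least $cT$ by (A.5).

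*The term $k\log(pB)$.* Put

$$\ell=\min\{\lfloor\log_4\max(B,\sqrt p)\rfloor,\lfloor T/3\rfloor\},\qquad k'=\min\{k,p-1,\lfloor T/(3\ell)\rfloor\}.$$

Then $N=k'\ell$ satisfies $c\min\{k\log(pB),T\}\le N\le T/3$. Index the bits and the points lexicographically by $(j,l)$, with $j\le k'$ and $l\le\ell$.

If $p\le B^2$, take $k'$ fixed parametric regressors other than $U_{t1}$, and give the $j$th the coefficient $1+\sum_l4^{-l}\xi_{jl}$. At the point $(j,l)$, let the $j$th equal $4^{l-1}\le B/4$. Then

$$m^\xi=\theta4^l+\theta\sum_{l'=1}^{\ell}4^{l-l'}\xi_{jl'},$$

which has the form (A.6).

If $p>B^2$, then $k'2^\ell\le(T/3)\sqrt p\le p-1$. Form $k'$ groups of $2^\ell$ parametric regressors other than $U_{t1}$, and label each group by the binary strings of length $\ell$. In group $j$, the regressor labelled $(\xi_{j1},\ldots,\xi_{j\ell})$ has coefficient one and the others have coefficient zero. At the point $(j,l)$, each regressor in group $j$ equals $\theta$ times the $l$th bit of its label. Again (A.6) holds.

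In both cases there are $k'$ relevant regressors, with coefficients in $[1,4/3]$. In stage 3 we give them values $\omega_t\in\{-1,1\}^{k'}$ such that, for all $v\in R^{k'}$, $v_0\in R$ and $j\le k'$,

$$|v^\tau\omega_t+v_0|\ge|v_j|\quad\text{for at least a quarter of the times in stage 3.}\tag{A.8}$$

To see that such values exist, draw them independently and uniformly. Flipping the $j$th sign shows that the inequality has probability at least $1/2$. The events involved are unions of two half-spaces, a class of VC dimension $O(k')$. For $n'$ independent draws and a class of VC dimension $V$, the expected maximal deviation of frequencies from probabilities is at most $C(V/n')^{1/2}$ (Vershynin (2018), Theorem 8.3.23). Here this is at most $C\ell^{-1/2}<1/4$ for $T\ge T_0$, which gives (A.8).

Now let a fit omit the $j$th relevant regressor. Its residual in stage 3 has the form $v^\tau\omega_t+v_0$, with $|v_j|\ge|1-b_1|\ge1/2$. By (A.8), its distance is at least $T/48$. Finally, $|U_{t1}|\le\max(B/3,4k'/3)\le B$ throughout, so nothing is trimmed.

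*Conclusion.* Use the construction for the largest of the three terms, so that $N\ge cR$. The first regressor is relevant under $\bar P$ and irrelevant under every $P_\xi$. Hence

$$\bar P(\tilde M\ne M_*,\Omega_0)+2^{-N}\sum_\xi P_\xi(\tilde M\ne M_*,\Omega_0)\ge\bar P(1\notin\tilde A,\Omega_0)+\bar P(1\in\tilde A,\Omega_0)\ge1-e^{-N/32}.$$

So $\bar P$ or some $P_\xi$ satisfies (i). ∎

**Proof of Theorem 2.2(ii).** Take $N=\lfloor c_1R_0\rfloor$, $n=\lceil T/N\rceil$ and $\theta=1/(4\sqrt n)$. Again $\theta^2\le N/T$, so the functions (A.7) lie in $\mathcal H_d$. For $b\in\{0,1\}$, consider

$$Y_t=bU_{t1}+\phi^\xi(X_t)+e_t,$$

with independent $N(0,1)$ errors. Let $\pi_0$ and $\pi_1$ be the joint densities of $n$ independent $N(0,1)$ and $N(\theta,1)$ variables, respectively. A block of type $i$ is generated as follows, with $U_t=0$ unless stated otherwise.

1. Take $n$ observations at each of $X_t=0,\iota_1,\ldots,\iota_d$.
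2. Take $n$ observations at $x_i$, and let $y$ be the vector of the values $Y_t-\phi_0(x_i)$.
3. Declare the block *continued* with probability $1\{\xi_i=1-b\}\min(\pi_0,\pi_1)(y)/\pi_{1-b}(y)$. If it is continued, take $n$ observations at $x_i$ with $U_{t1}=\theta$. Otherwise take $n$ observations at $X_t=0$.
4. With probability $1/2$, independently of everything else, take one more observation at $X_t=0$.

Concatenate blocks whose types cycle through $1,\ldots,N$. The pair (type, position in the block) is a finite, irreducible, aperiodic Markov chain, which we take to be stationary. The series is a function of a finite window of this chain, the errors, and the independent uniform variables used in step 3. It is therefore strictly stationary and geometrically $\alpha$-mixing. Let $\mathcal F_t$ be generated by the chain, the uniform variables and the errors up to time $t$. Then Assumption 2.1 holds, with $e_t$ independent of $\mathcal F_{t-1}$.

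Average over uniform $\xi$. The joint density of $y$ and continuation is $\frac12\min(\pi_0,\pi_1)$, and that of $y$ and non-continuation is $\frac12\max(\pi_0,\pi_1)$. In a continued block, the mean in step 3 is

$$\phi_0(x_i)+\theta(1-b)+\theta b=\phi_0(x_i)+\theta.$$

So the averaged law of a block does not depend on $b$. For $T\ge T_0$, the sample meets at most $T/(4n)+2\le N$ blocks. These have distinct types, and so are independent given the chain. The averaged law of the whole sample is thus the same for $b=0$ and $b=1$.

The sample contains at least $T/\{(d+3)n+1\}-2\ge cN$ complete blocks. Each is continued with probability $\frac12\int\min(\pi_0,\pi_1)=\Phi(-1/8)>2/5$, where $\Phi$ is the standard normal distribution function. By Hoeffding's inequality, at least a fifth of them are continued, except with probability $e^{-cN}$.

By (A.5), omitting $X_{tj}$, $j\le d$, costs at least $nc_0^2/2$ in each complete block. When $b=1$, omitting $U_{t1}$ costs at least $n\theta^2/2=1/32$ in each complete continued block. Hence $\Delta^\circ\ge cN$ outside the exceptional event. The true models for $b=0$ and $b=1$ differ, so averaging over $(b,\xi)$ proves the claim. ∎

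**Proof of Theorem 2.3.** Put $V_M=\mathrm{Id}+\sum_{t\in I}z_t(M)z_t(M)^\tau$. For $j=|D|\ge1$, Hadamard's inequality and concavity of the logarithm give

$$\log\det V_M\le|A|\log(1+TB^4)+C\sum_{l=0}^{J_j}2^{lj}\log(1+TL^22^{-l(2s+j)}).$$

The last sum is at most $C\sum_l2^{lj}(1+J_j-l)\le C\nu_j$. For $j=0$ it is replaced by $\log(1+TL^2)$. Thus $\log\det V_M\le C\Lambda(M)$.

Next let $j=|D_*|$. Let $g_l$ be the piecewise Taylor polynomial of $\phi$ of degree $\underline s$ on the cubes of side $2^{-l}$, and put $g_{-1}=0$. Then $\|\phi-g_l\|_\infty\le CL2^{-ls}$. On each such cube, $g_l-g_{l-1}$ is a polynomial bounded by $CL2^{-ls}$. By equivalence of norms, its coefficients in the basis used for $z_t$ are bounded by $C$. Summing over $l\le J_j$ gives a nonrandom $\gamma^\circ$ such that

$$\|\gamma^\circ\|^2\le|A_*|+C\nu_j,\qquad\sum_{t\in I}(z_t(M_*)^\tau\gamma^\circ-m_t)^2\le C\nu_j.\tag{A.9}$$

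For $j=0$ the representation is exact and (A.9) is immediate.

For given $M$ and $\gamma$, let $\delta$ and $e$ be the vectors with entries $z_t(M)^\tau\gamma-m_t$ and $e_t$, $t\in I$. The tail condition gives $E\exp(\frac12\delta^\tau e-\frac18\|\delta\|^2)\le1$. Following the method of mixtures (Abbasi-Yadkori, Pál and Szepesvári (2011)), integrate $\gamma$ against $N(0,4\,\mathrm{Id})$ to obtain

$$E\Big[(\det V_M)^{-1/2}\exp\max_\gamma\Big\{\tfrac12\delta^\tau e-\tfrac18\|\delta\|^2-\tfrac18\|\gamma\|^2\Big\}\Big]\le1.$$

Since $\sum_Me^{-\Lambda(M)}\le1$, with probability at least $1-e^{-\Lambda_*}$ every $M$ satisfies

$$RSS(M)-\|e\|^2\ge\tfrac12\inf_\gamma\|\delta\|^2-2\log\det V_M-4\Lambda(M)-4\Lambda_*.$$

At $(M_*,\gamma^\circ)$, the tail condition also gives $-2\delta^\tau e\le\|\delta\|^2+2\Lambda_*$ with probability at least $1-e^{-\Lambda_*}$. Write $\Lambda_*'=\Lambda'(M_*)$. For sufficiently large $K_j$, these two events and (A.9) imply

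$$RSS(M_*)\le\|e\|^2+\Lambda_*',\qquad RSS(M)\ge\|e\|^2+\tfrac12\inf_\gamma\|\delta\|^2-\Lambda'(M)-\Lambda_*'.\tag{A.10}$$

So $M_*$ satisfies (2.7). If $\hat M'\ne M_*$, then $\Lambda'(\hat M')\le\Lambda_*'$ and hence $\hat M'\not\supseteq M_*$. By (2.7), $RSS(\hat M')\le\|e\|^2+4\Lambda_*'$. Now (A.10) gives $\Delta'\le12\Lambda_*'$. ∎

**Proof for Example 3.1.** For large $T$, the rescaled data satisfy Assumptions 2.1 and 2.2. Moreover $\Lambda_*=O(\nu_{|D_*|}+\log T)=o(\nu_{|D_*|+1})$, so every rival has $|D|\le|D_*|$. In the original units, let

$$\kappa=\inf E\big[1\{X_t\in[0,1]^q\}\min\{(m_t-U_{tA}^\tau b-g(X_{tD}))^2,1\}\big].$$

The infimum is over $(A,D)\not\supseteq M_*$ with $|D|\le|D_*|$, all $b$ and all measurable $g$.

Suppose that $\kappa=0$, and condition on $X_t\in[0,1]^q$. For one such pair $(A,D)$, there is a sequence with $U_t^\tau v_n+\phi-g_n\to0$ in probability, where $v_n=\beta-b_n$ and $b_n$ is supported in $A$. If $U_t'$ is an independent copy of $U_t$ given $X_t$, then $(U_t-U_t')^\tau v_n\to0$ in probability. This forces $v_n\to0$: otherwise, along a subsequence bounded away from zero, a limit of $v_n/\|v_n\|$ would violate (a). Hence $A\supseteq A_*$ and $\phi(X_{tD_*})$ is a function of $X_{tD}$. By (b), $D=D_*$, a contradiction. So $\kappa>0$.

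In the original units, the rival classes have a $\kappa/16$-net on the trimming box with $\exp\{O((\log T)^q)\}$ elements. For each element, the summand in $\rho$ has mean at least $7\kappa/8$ when $T$ is large. For centred $\alpha$-mixing variables bounded by one and integers $1\le v\le T/2$, Theorem 1.3 of Bosq (1998) bounds the probability that the sample mean exceeds $u$ in absolute value by

$$4e^{-u^2v/8}+22(1+4/u)^{1/2}\,v\,\alpha(\lfloor T/(2v)\rfloor).$$

Take $u=\kappa/4$ and $v=\lfloor\sqrt T\rfloor$, and sum over the net. The function $\min(x^2,1)$ is 2-Lipschitz, so with probability tending to one every rival is at distance at least $\kappa T/2$. After rescaling, $\Delta\ge\kappa T/\{2(\log T)^2\}$. This exceeds $2025\Lambda_*$ for large $T$, and Theorem 2.1 applies. ∎

**Proof for Example 3.2.** Here constants may also depend on $L$ and $c_*$. Each $f\in\mathcal R$ omits a relevant coordinate. Let $m_t'$ be the value of $m_t$ when that coordinate is redrawn independently given $\mathcal E_{t-1}$; this leaves $f_t$ unchanged. With $\zeta_t=\min\{(m_t-f_t)^2,1\}$, the triangle inequality gives

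$$E[\zeta_t|\mathcal E_{t-1}]\ge\tfrac14E[\min\{(m_t-m_t')^2,1\}|\mathcal E_{t-1}]\ge ca_*.$$

For a parametric coordinate, the last step uses $\min(\beta_j^2x^2,1)\ge\min(\beta_j^2,1)\min(x^2,1)$. For a nonparametric coordinate, it uses $|\phi|\le L$ and the lower bound on the densities.

Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives $Ee^{-\rho(m,f)}\le e^{-cTa_*/2}$. Therefore

$$P\Big\{\min_{f\in\mathcal R}\rho(m,f)\le2025\Lambda_*\Big\}\le e^{2026\Lambda_*-cTa_*/2}\le e^{-\Lambda_*}$$

when $Ta_*\ge Cr_T$. This condition also ensures $\Lambda_*\le T$, so (A.4) completes the proof. ∎
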